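\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf On the Modified DeGroot-Friedkin Model\\ with Unnormalized Self-Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Modified DeGroot-Friedkin model when the initial self-confidence levels are arbitrary numbers in $[0,1]$ whose total need not be one. We consider a fixed strongly connected network of $n\ge3$ individuals without self-loops, and any prescribed number of discussions for each issue. We show that every trajectory either converges to an equilibrium or breaks down, meaning that some level exceeds one. Each network has an explicit critical total. Below it there is an exponentially attracting equilibrium, and almost every initial condition above it leads to breakdown. We also give an explicit region of convergence that contains the simplex and reaches the critical total. For the one-step model with $n\ge4$, we show that a non-equilibrium initial condition leads to the democratic state without breakdown on every irreducible doubly stochastic network if and only if no two levels add up to more than one.
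\end{abstract}

\section{Introduction}
A group that discusses one issue after another changes more than its opinions. Its members also learn how much their views count, and adjust their self-confidence accordingly. The DeGroot-Friedkin model of Jia et al.~\cite{JMFB} describes this process by combining DeGroot averaging \cite{DeGroot} with Friedkin's reflected appraisal mechanism \cite{Friedkin}.

Xu, Liu, and Ba\c{s}ar \cite{XLB} introduced a distributed version, the Modified DeGroot-Friedkin model, in which self-confidence is revised after $T$ discussions. They proved convergence to the democratic state $\frac1n\one$ when $T=1$, the interaction matrix is irreducible and doubly stochastic, and the initial condition is a point of the simplex other than a vertex.

Several works have extended this result. Xia et al.~\cite{Xia} obtained exponential rates for time-varying doubly stochastic matrices. The work closest to ours is that of Jia, Friedkin, and Bullo \cite{JFB}, who settled the case $T=1$ on the simplex for all irreducible matrices. They also treated reducible networks, in which a component may hold a total smaller than one. Exponential convergence of the original model is proved in \cite{Ye}, a continuous-time model is analyzed in \cite{Chen}, and signed networks are considered in \cite{Luan}. In all these works the levels sum to one. The authors of \cite{XLB} pointed out that this is hard to justify in a large network, observed unbounded trajectories without it, and left the unnormalized problem open.

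This paper addresses that problem. For every strongly connected network of $n\ge3$ individuals without self-loops, and every prescribed sequence of discussion lengths, we prove the following.
\begin{itemize}
\item Every trajectory that stays in $[0,1]^n$ converges to a single equilibrium (Theorem~\ref{th:conv}).
\item An explicit inequality on the initial condition keeps the trajectory in $[0,1]^n$ and identifies its limit (Theorem~\ref{th:region}). It holds on the simplex and allows totals up to a critical value $m_c$. This value lies between $1/(4\gamma_1)$ and $1/(2\gamma_1)$, where $\gamma_1$ is the largest eigenvector centrality.
\item Almost every initial condition with total above $m_c$ leaves $[0,1]^n$ (Theorem~\ref{th:sharp}).
\end{itemize}
For doubly stochastic matrices, the hypothesis $\sum_ix_i(0)=1$ of \cite{XLB} is thereby replaced by $x_i(0)+x_j(0)\le1$ for $i\ne j$, which allows totals up to $n/2$. For $n\ge4$, this is necessary as well as sufficient if a non-equilibrium initial condition is to stay in $[0,1]^n$ on all such networks with $T=1$ (Theorem~\ref{th:ds}).

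Some of our tools come from other fields. The Lyapunov function is a weighted form of the energy used for mass-conserving gradient flows in \cite{Pego,ParkPego}. Park and Pego \cite{ParkPego} combine it with a gradient inequality to prove convergence for a continuous-time mean-field system. Our invariant regions were suggested by the entropies of forward-backward diffusion \cite{NCP}. We also use the finite-length argument of \cite{Loj,AMA} and the strategy for avoiding saddle points in \cite{Lee}. What makes these ideas applicable here is a pair of estimates, Lemmas~\ref{le:energy} and~\ref{le:compare}, which hold on directed networks and for every $T$.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:basic} removes the normalization. Section~\ref{sec:main} treats general interaction matrices, and Section~\ref{sec:ds} treats doubly stochastic ones. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

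\textbf{Notation.} A prime denotes transposition, and a superscript $T$ is always a power. The all-ones vector is $\one$, the coordinate vectors are $e_i$, and $|\cdot|$ is the Euclidean norm. Vector inequalities, including strict ones, hold entry by entry. We write $t_+=\max(t,0)$ and $f(t)=t-t^2$, and apply $f$ to vectors entrywise. For $x\in\mathbb R^n$ we put $X=\mathrm{diag}(x)$. Let $\Delta=\{x\ge0:\one'x=1\}$ and $H=\{v:\one'v=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. A nonnegative matrix is stochastic if its rows sum to one, and left stochastic if its columns do. ``Null'' and ``almost every'' refer to Lebesgue measure.

\section{The Modified DeGroot-Friedkin Model}\label{sec:model}
\subsection{Discussion of a single issue}
The network is described by a relative interaction matrix $C=[c_{ij}]$, whose graph has an edge from $i$ to $j$ when $c_{ij}>0$.

\begin{assumption}\label{as}
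\emph{We have $n\ge3$, and $C$ is stochastic and irreducible with zero diagonal.}
\end{assumption}

By the Perron-Frobenius theorem, the kernel of $C'-I$ is spanned by a vector $\gamma>0$ with $\one'\gamma=1$, the eigenvector centrality. We label the individuals so that $\gamma_1=\max_i\gamma_i$. The graph is a star if some node, its center, is an endpoint of every edge.

Let $x(s)$ be the vector of self-confidence levels for issue $s$. Opinions on this issue are repeatedly multiplied by $W(x(s))$, where $W(x)=X+(I-X)C$. Meanwhile, the individuals estimate their social power by $p(s,t+1)=A(x(s))p(s,t)$, starting from $p(s,0)=x(s)$, where
\[
A(x)=W(x)'=X+C'(I-X).
\]

\subsection{Self-confidence along a sequence of issues}
After $T_s$ discussions, the estimates become the new self-confidence levels:
\begin{equation}\label{eq:model}
x(s+1)=F_{T_s}(x(s)),\qquad F_T(x)=A(x)^Tx.
\end{equation}
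A \emph{schedule} is a prescribed sequence $T_s\in\{1,2,\dots\}\cup\{\infty\}$, with $F_\infty=\lim_{T\to\infty}F_T$. On $\Delta$, the schedule $T_s\equiv\infty$ gives the original model. The schedule $T_s\equiv1$ gives the one-step model
\begin{equation}\label{eq:one}
x(s+1)=x(s)+r(x(s)),\quad r(x)=(C'-I)f(x).
\end{equation}
The following known result contains the main theorem of \cite{XLB}. We quote it for comparison and do not use it.

\begin{theorem}\label{th:old}
\cite[Theorems 3.1 and 3.2]{JFB} \emph{Under Assumption~\ref{as}, consider (\ref{eq:one}) with $x(0)\in\Delta\setminus\{e_1,\dots,e_n\}$. If the graph is a star with center $1$, then $x(s)\to e_1$. If it is not a star, then $x(s)$ converges exponentially to the unique positive equilibrium in $\Delta$.}
\end{theorem}

\section{The Model Without Normalization}\label{sec:basic}
From now on $x(0)$ is any point of $[0,1]^n$. For $x$ in this cube, $A(x)$ is left stochastic. If $x\neq0$, its powers have a limit $A(x)^\infty$. Indeed, $A(x)$ is primitive when $x<\one$, and otherwise $W(x)$ is the transition matrix of an absorbing Markov chain. Since also $F_T(0)=0$, all the maps $F_T$ are defined on the cube.

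A trajectory \emph{breaks down} if $x_i(s)>1$ for some $i$ and $s$. The influence matrix then has negative entries, and we stop the process. Otherwise the trajectory is \emph{admissible}.

\begin{lemma}\label{le:basic}
\emph{Under Assumption~\ref{as}, let $x\in[0,1]^n$ and $1\le T\le\infty$. Then $F_T(x)\ge0$ and $\one'F_T(x)=\one'x$. Moreover, $F_T(x)=x$ if and only if $f(x)=\lambda\gamma$ for some $\lambda\ge0$.}
\end{lemma}
\begin{proof}
The case $x=0$ is trivial. Otherwise $A(x)^T$ is left stochastic, which gives the first two claims. If $A(x)^Tx=x$, then $x=A(x)^\infty x$, and so $A(x)x=x$. The converse is clear. Finally, $A(x)x-x=(C'-I)f(x)$.
\end{proof}

Thus the \emph{total} $m=\one'x(0)$ is conserved, and the equilibria do not depend on the schedule. An equilibrium lies in $\{0,1\}^n$ if $\lambda=0$ and in $(0,1)^n$ if $\lambda>0$.

\textbf{Remark:} Breakdown occurs at every total $m\in(1,n)$. Take $x=(1,t,\dots,t)'$ with $0<t<1$. The first entry of $A(x)x$ exceeds one, and further multiplications by $A(x)$ cannot decrease it. Beyond the simplex, therefore, a bound on the total cannot by itself ensure admissibility.

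We now show that
\[
V(x)=\sum_{i=1}^n\frac1{\gamma_i}\Big(\frac{x_i^2}2-\frac{x_i^3}3\Big)
\]
is a common Lyapunov function for all the maps $F_T$.

\begin{lemma}\label{le:energy}
\emph{Under Assumption~\ref{as}, let $x\in[0,1]^n$, $1\le T\le\infty$, and $z=F_T(x)$. Then
\begin{equation}\label{eq:D}
V(x)-V(z)\ge\sum_i\frac{3x_ir_i(x)^2+(x_i+2z_i)(z_i-x_i)^2}{6\gamma_i}.
\end{equation}
For each $\eta>0$ there is $\kappa>0$, independent of $T$, such that $x\ge\eta\one$ implies
\begin{equation}\label{eq:D2}
V(x)-V(z)\ge\kappa\big(|\Pi\nabla V(x)|^2+|z-x|^2\big).
\end{equation}}
\end{lemma}
\begin{proof}
Fix $x$, write $A=A(x)$, and let $E(p)=\sum_i(1-x_i)p_i^2/\gamma_i$. For $p\in\mathbb R^n$, put $q=(I-X)p$ and $y=C'q$, so that $(Ap)_i=x_ip_i+y_i$. The Cauchy-Schwarz inequality and $\sum_jc_{ji}\gamma_j=\gamma_i$ give $y_i^2\le\gamma_i\sum_jc_{ji}q_j^2/\gamma_j$. Hence
\[
\sum_iy_i^2/\gamma_i\le\sum_j(1-x_j)^2p_j^2/\gamma_j.
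\]
Expanding the squares shows that
\[
(1-x_i)(Ap)_i^2=x_i(1-x_i)p_i^2+y_i^2-x_i(Ap-p)_i^2.
\]
Dividing by $\gamma_i$ and summing, we get
\[
E(Ap)\le E(p)-\sum_ix_i(Ap-p)_i^2/\gamma_i.
\]
Apply this to $p=x,Ax,A^2x,\dots$, passing to the limit if $T=\infty$. It follows that $E(x)-E(z)\ge\sum_ix_ir_i(x)^2/\gamma_i$. Now (\ref{eq:D}) follows from the polynomial identity
\[
V(x)-V(z)=\frac{E(x)-E(z)}2+\sum_i\frac{(x_i+2z_i)(z_i-x_i)^2}{6\gamma_i}.
\]

If $x\ge\eta\one$, the right side of (\ref{eq:D}) is at least $\frac\eta6(|r(x)|^2+|z-x|^2)$. Also, $r(x)=(C'-I)\mathrm{diag}(\gamma)\nabla V(x)$, and the kernel of $(C'-I)\mathrm{diag}(\gamma)$ is spanned by $\one$. So $|r(x)|$ is at least a fixed positive multiple of $|\Pi\nabla V(x)|$, which gives (\ref{eq:D2}).
\end{proof}

\section{Equilibria and Stability for the Case of Stochastic $C$}\label{sec:main}
We first single out one curve of equilibria. Let $\rho_j=\gamma_j/\gamma_1\in(0,1]$. For $u\in[0,1]$, define $\xi_1(u)=u$ and
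\[
\xi_j(u)=\tfrac12\Big(1-\sqrt{1-\rho_j+\rho_j(1-2u)^2}\Big),\quad j\ge2.
\]
For $j\ge2$, this is the root of $f(t)=\rho_jf(u)$ in $[0,\frac12]$. Hence the points $\xi(u)$ are exactly the equilibria with $x_j\le\frac12$ for all $j\ge2$. On $[0,\frac12]$, every $\xi_j$ is strictly increasing and satisfies $\xi_j(u)\le u$. Put
\[
M(u)=\one'\xi(u),\qquad m_c=\max_{0\le u\le1}M(u).
\]
We call $m_c$ the \emph{critical total}. Since $\xi_j(1-u)=\xi_j(u)$ for $j\ge2$,
\begin{equation}\label{eq:sym}
M(1-u)=M(u)+1-2u.
\end{equation}

\begin{theorem}\label{th:eq}
\emph{\textbf{(Equilibria)} Under Assumption~\ref{as}, $M$ is concave and has a unique maximizer $u_c\in[\frac12,1]$. For each $m\in[0,m_c]$ there is exactly one equilibrium $x^*(m)=\xi(u)$ with $u\le u_c$ and total $m$. Moreover,
\[
\max\Big(1,\frac1{4\gamma_1}\Big)\le m_c\le\frac1{2\gamma_1},
\]
and $m_c=1$ if and only if the graph is a star. If $C$ is doubly stochastic, then $m_c=\frac n2$ and $x^*(m)=\frac mn\one$.}
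\end{theorem}
\begin{proof}
Each $\xi_j$ is concave, strictly so if $\rho_j<1$. If all $\rho_j$ equal one, as they do for doubly stochastic $C$, then $M(u)=u+(n-1)\min(u,1-u)$. This gives the last claim and shows that the maximizer is unique in all cases. It is at least $\frac12$ because $M$ increases strictly on $[0,\frac12]$. By concavity, $M$ increases strictly on $[0,u_c]$ and decreases strictly on $[u_c,1]$. As $M(0)=0$, the point $x^*(m)$ is well defined.

We have $M(1)=1$ and $M(\frac12)\ge\one'f(\xi(\frac12))=1/(4\gamma_1)$. As in \cite{JMFB}, $\gamma_1=\sum_{j\ge2}c_{j1}\gamma_j\le1-\gamma_1$, with equality exactly for a star. For $a\in[0,\frac12]$,
\[
\xi_j(a)=\frac{\rho_ja(1-a)}{1-\xi_j(a)}\le\rho_ja.
\]
By (\ref{eq:sym}), $M(1-a)\le1+a(1/\gamma_1-2)\le1/(2\gamma_1)$. This proves the upper bound, and gives $m_c=1$ for a star. For any other graph, the slope of $M$ at $u=1$ is $2-1/\gamma_1<0$, so $m_c>1$.
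\end{proof}

We call the points $x^*(m)$ the \emph{principal} equilibria. There are others, and those with a given total need not be isolated. For example, if $C$ is doubly stochastic and $n=4$, then $(t,t,1-t,1-t)'$ is an equilibrium for every $t\in[0,1]$. Nevertheless, an admissible trajectory cannot cycle or drift forever.

\begin{theorem}\label{th:conv}
\emph{\textbf{(Convergence or breakdown)} Under Assumption~\ref{as}, for every schedule and every $x(0)\in[0,1]^n$, the trajectory of (\ref{eq:model}) either breaks down or converges to an equilibrium.}
\end{theorem}
\begin{proof}
Let the trajectory be admissible. Since $V$ is bounded on the cube, the right side of (\ref{eq:D}) tends to zero along it. As $x_i+2z_i\ge|z_i-x_i|$, the increments $d(s)=x(s+1)-x(s)$ tend to zero. Also, every limit point $\bar x$ satisfies $\bar x_ir_i(\bar x)=0$ for all $i$. If $\bar x_i=0$, then $r_i(\bar x)\ge0$. Thus $r(\bar x)\ge0$, and $\one'r(\bar x)=0$ forces $r(\bar x)=0$. So every limit point is an equilibrium.

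If all limit points lie in the finite set $\{0,1\}^n$, then $d(s)\to0$ implies convergence. Otherwise, take a limit point $\bar x\in(0,1)^n$. The \L ojasiewicz inequality \cite{Loj,AMA} states that a real analytic function $g$ satisfies $|g(x)-g(\bar x)|^\theta\le K|\nabla g(x)|$ near $\bar x$, for some $K>0$ and $\theta\in(0,1)$. We apply it to the restriction of $V$ to $\bar x+H$, whose gradient is $\Pi\nabla V$. Choose $\epsilon>0$ such that this inequality and (\ref{eq:D2}) hold within distance $\epsilon$ of $\bar x$.

The numbers $\nu_s=V(x(s))-V(\bar x)$ decrease to zero. If one of them is zero, the trajectory is constant from then on by (\ref{eq:D}). Otherwise, whenever $|x(s)-\bar x|<\epsilon$,
\begin{align*}
\nu_s^{1-\theta}-\nu_{s+1}^{1-\theta}
&\ge(1-\theta)\nu_s^{-\theta}(\nu_s-\nu_{s+1})\\
&\ge2\kappa(1-\theta)\nu_s^{-\theta}|\Pi\nabla V(x(s))|\,|d(s)|\\
&\ge|d(s)|/L,
\end{align*}
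where $L=K/(2\kappa(1-\theta))$. Choose $s_0$ with $|x(s_0)-\bar x|+L\nu_{s_0}^{1-\theta}<\epsilon$. By induction and telescoping, the trajectory stays within $\epsilon$ of $\bar x$ from $s_0$ on, and $\sum_{s\ge s_0}|d(s)|\le L\nu_{s_0}^{1-\theta}$. Hence it converges.
\end{proof}

Next we give a condition that rules out breakdown and identifies the limit. Define
\[
B_a(x)=2a+\sum_{j=1}^n\big(x_j-\xi_j(a)\big)_+,\quad
\Theta(x)=\min_{0\le a\le1/2}B_a(x).
\]
The function $\Theta$ is continuous and depends on $C$ only through $\gamma$.

\begin{theorem}\label{th:region}
\emph{\textbf{(Region of attraction)} Under Assumption~\ref{as}, let $x(0)\in[0,1]^n$ have total $m$. Assume that $\Theta(x(0))<1$, or that $\Theta(x(0))=1$ and $x(0)$ is not an equilibrium. Then $m\le m_c$, and for every schedule the trajectory of (\ref{eq:model}) is admissible and converges to $x^*(m)$. The convergence is exponential if $m<m_c$.}
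\end{theorem}

Since $B_0(x)=\one'x$, we have $\Theta\le1$ on $\Delta$. Thus Theorem~\ref{th:old} is the case $m=1$, $T_s\equiv1$, and the star is exceptional there because its critical total is one. The proof of Theorem~\ref{th:region} needs two lemmas. The first compares a trajectory with an equilibrium whose total may be different.

\begin{lemma}\label{le:compare}
\emph{Under Assumption~\ref{as}, let $a\in[0,\frac12]$, $b=\xi(a)$, $0\le x\le\one-b$, and $z=F_T(x)$ with $1\le T\le\infty$. Then:\\
(i) $B_a(z)\le B_a(x)$.\\
(ii) If $x\ge b$, then $z\ge b$.\\
(iii) If $b\le x<\one-b$ and $x_j>b_j$, then $z_i>b_i$ for $i=j$ and for every $i$ with $c_{ji}>0$.}
\end{lemma}
\begin{proof}
We may assume $x\ne0$. Let $\alpha_j=b_j/(1-x_j)\in[0,1]$, with $\alpha_j=0$ if $a=0$, and put
\[
h_j=b_j+\alpha_j(x_j-b_j).
\]
Then $(I-X)h=f(b)$ is a multiple of $\gamma$, so $A(x)h=h$. Therefore
\begin{equation}\label{eq:split}
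z-b=A(x)^T(x-h)+(h-b).
\end{equation}
A left stochastic matrix does not increase the sum of the positive parts of a vector. Since $h_j$ lies between $b_j$ and $x_j$,
\begin{align*}
\sum_j(z_j-b_j)_+&\le\sum_j\big[(x_j-h_j)_++(h_j-b_j)_+\big]\\
&=\sum_j(x_j-b_j)_+.
\end{align*}
This is (i). If $x\ge b$, both terms in (\ref{eq:split}) are nonnegative, which gives (ii).

In (iii), $\alpha_j<1$, so $x_j>h_j$. It remains to see that the $(i,j)$ entry of $A(x)^T$ is positive. For finite $T$ it is at least $x_j^T$ if $i=j$, and at least $c_{ji}(1-x_j)x_j^{T-1}$ otherwise. For $T=\infty$ it is positive because $A(x)$ is primitive.
\end{proof}

The second lemma describes the Hessian form of $V$ at an equilibrium $\bar x$, namely
\[
Q(v)=\sum_i(1-2\bar x_i)v_i^2/\gamma_i.
\]

\begin{lemma}\label{le:hess}
\emph{Under Assumption~\ref{as}, the following hold.\\
(i) If $\bar x=x^*(m)$ with $0<m<m_c$, then $Q$ is positive definite on $H$, and every admissible trajectory converging to $\bar x$ does so exponentially.\\
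(ii) There is a null set $\mathcal N\subset\mathbb R$ such that every nonprincipal equilibrium with total outside $\mathcal N$ lies in $(0,1)^n$, and its form $Q$ is nondegenerate on $H$ and negative at some vector of $H$.}
\end{lemma}
\begin{proof}
Suppose first that $\bar x_j<\frac12$ for all $j\ne k$, and let $w=\sum_{j\ne k}\gamma_j/(1-2\bar x_j)$. The Cauchy-Schwarz inequality and its equality case give
\begin{equation}\label{eq:min}
\min_{v\in H,\ v_k=1}Q(v)=\frac{1-2\bar x_k}{\gamma_k}+\frac1w.
\end{equation}
If $k=1$ and $\bar x=\xi(u)$, then $d\xi_j/du=\rho_j(1-2u)/(1-2\bar x_j)$ for $j\ge2$. In this case the right side of (\ref{eq:min}) equals $w^{-1}dM/du$.

(i) Here $\bar x=\xi(u)\in(0,1)^n$ with $0<u<u_c$. If $u<\frac12$, all coefficients of $Q$ are positive. Let $u\ge\frac12$. Then $\rho_j<1$ for every $j\ge2$. Otherwise some $\xi_1+\xi_j$ would be constant on $[\frac12,1]$ while the remaining entries decrease, and we would have $u_c=\frac12$. So (\ref{eq:min}) applies with $k=1$, and its value is positive because $u<u_c$. Also $Q(v)>0$ if $v_1=0$ and $v\ne0$. Thus $Q$ is positive definite on $H$.

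Near $\bar x$ in $\bar x+H$, the quantities $V(x)-V(\bar x)$, $|x-\bar x|^2$, and $|\Pi\nabla V(x)|^2$ are therefore within constant factors of each other. By (\ref{eq:D2}), the first is eventually multiplied at each issue by at most a fixed factor smaller than one.

(ii) By Lemma~\ref{le:basic}, every equilibrium has the form
\[
\bar x_i=\tfrac12\big(1-\sigma_i\sqrt{1-4\lambda\gamma_i}\big),\quad 0\le\lambda\le1/(4\gamma_1),
\]
with $\sigma\in\{-1,1\}^n$. Let $m_\sigma(\lambda)$ be its total. Let $\mathcal N$ consist of the endpoint values and the critical values of these finitely many functions. It is null by Sard's theorem. If the total is outside $\mathcal N$, then no $\bar x_i$ equals $0$, $\frac12$, or $1$, and
\[
\frac{dm_\sigma}{d\lambda}=\sum_i\frac{\gamma_i}{1-2\bar x_i}\ne0.
\]
A vector that is $Q$-orthogonal to $H$ has entries $t\gamma_i/(1-2\bar x_i)$ for some $t$. It lies in $H$ only if $t=0$. So $Q$ is nondegenerate on $H$.

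Since $\bar x$ is not principal, some $\bar x_k$ exceeds $\frac12$. If another entry $\bar x_l$ does too, then $Q(e_k-e_l)<0$. Otherwise (\ref{eq:min}) applies. For $k=1$, its value is negative because $\bar x=\xi(u)$ with $u>u_c$. For $k\ne1$, it is negative because
\[
\frac{\gamma_k}{2\bar x_k-1}=\frac{\gamma_k}{\sqrt{1-4\lambda\gamma_k}}\le\frac{\gamma_1}{\sqrt{1-4\lambda\gamma_1}}<w,
\]
where the last inequality uses $n\ge3$.
\end{proof}

\begin{proof}
\emph{(Theorem~\ref{th:region})} Choose $a$ with $B_a(x(0))=\Theta(x(0))$, and let $b=\xi(a)$. Since $b\le a\one$, the inequality $B_a(x)\le1$ implies
\begin{equation}\label{eq:box}
x_j\le1-a\le1-b_j,\qquad x_i+x_j\le1\quad(i\ne j).
\end{equation}
By Lemma~\ref{le:compare}(i) and induction, $B_a(x(s))\le1$ for all $s$. Thus the trajectory is admissible. By Theorem~\ref{th:conv} it converges to an equilibrium $\bar x$, and $B_a(\bar x)\le1$. For every $x$ with total $m$, (\ref{eq:sym}) gives
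\begin{equation}\label{eq:low}
B_a(x)\ge1+m-M(1-a),
\end{equation}
with equality if and only if $x\ge b$. In particular, $m\le M(1-a)\le m_c$.

By Lemma~\ref{le:hess}(i), and since the case $m=0$ is trivial, it remains to show that $\bar x$ is principal. Suppose it is not. Then some $\bar x_k>\frac12$. By (\ref{eq:box}), we have $a<\frac12$, $\bar x_j<\frac12$ for $j\ne k$, and $f(\bar x_k)\ge f(b_k)$. Both $f(\bar x)$ and $f(b)$ are multiples of $\gamma$, so $f(\bar x)\ge f(b)$. Hence $\bar x\ge b$.

\emph{Step 1: $m=M(1-a)$, and $\bar x_l=b_l$ for some $l$.}

If $k=1$, then $\bar x=\xi(u)$ with $u_c<u\le1-a$. Since $M(u)=m\le M(1-a)$ and $M$ decreases strictly on $[u_c,1]$, we get $u=1-a$. Any $l\ge2$ will do.

If $k\ne1$, then $f(\bar x_1)\ge f(\bar x_k)=f(1-\bar x_k)$, so $\bar x_1+\bar x_k\ge1$. On the other hand,
\[
1\ge B_a(\bar x)=\bar x_1+\bar x_k+(a-b_k)+\sum_{l\ne1,k}(\bar x_l-b_l).
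\]
Hence $B_a(\bar x)=1$ and $\bar x_l=b_l$ for $l\ne1,k$. Such an $l$ exists since $n\ge3$. Equality in (\ref{eq:low}) gives $m=M(1-a)$.

\emph{Step 2: $x(s)>b$ for all $s\ge n-1$.}

By Step 1 and (\ref{eq:low}), we have $B_a(x(s))=1$ and $x(s)\ge b$ for all $s$. In particular $\Theta(x(0))=1$, so $x(0)$ is not an equilibrium. Since $\one'(x(s)-b)=1-2a>0$, the set $\mathcal S(s)=\{j:x_j(s)>b_j\}$ is nonempty.

If $x_j(s)=1-b_j$ for some $j$, then $x_j(s)-b_j\ge1-2a$. In that case $\mathcal S(s)=\{j\}$ and $f(x(s))=f(b)$, so $x(s)$ is an equilibrium. Consequently $x(s)<\one-b$ whenever $s=0$ or $\mathcal S(s)$ has at least two elements. By Lemma~\ref{le:compare}(iii) and induction, $\mathcal S(s+1)$ contains $\mathcal S(s)$ and all its out-neighbors. Strong connectivity gives the claim.

\emph{Step 3: the lower bound $b$ can be raised.}

Choose $s_0\ge n-1$ such that $x_j(s)\le\frac12$ for all $j\ne k$ and $s\ge s_0$. Choose $\tilde a\in(a,\frac12)$ so close to $a$ that $\tilde b=\xi(\tilde a)\le x(s_0)$ and, if $k=1$, also $1-\tilde a>u_c$.

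Suppose that $s\ge s_0$ and $x(s)\ge\tilde b$. We claim that $x(s)\le\one-\tilde b$. Only entry $k$ needs checking. If $k\ne1$, then (\ref{eq:box}) gives
\[
x_k(s)\le1-x_1(s)\le1-\tilde a\le1-\tilde b_k.
\]
If $k=1$, then $M(1-\tilde a)>M(1-a)=m$, and so
\[
x_1(s)\le m-\sum_{j\ge2}\tilde b_j=m-M(1-\tilde a)+1-\tilde a<1-\tilde b_1.
\]
Lemma~\ref{le:compare}(ii) now yields $x(s+1)\ge\tilde b$. By induction, $\bar x_l\ge\tilde b_l>b_l$, which contradicts Step 1.
\end{proof}

We next show that $m_c$ is the exact threshold on every network.

\begin{theorem}\label{th:sharp}
\emph{\textbf{(Sharp threshold)} Under Assumption~\ref{as}, fix a schedule in (\ref{eq:model}).\\
(i) If $0<m<m_c$, every trajectory starting sufficiently near $x^*(m)$ is admissible and converges exponentially to the principal equilibrium with its own total.\\
(ii) For almost every $x(0)\in[0,1]^n$, either the trajectory breaks down, or $\one'x(0)<m_c$ and it converges exponentially to $x^*(\one'x(0))$. In particular, almost every $x(0)$ with $\one'x(0)>m_c$ leads to breakdown.}
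\end{theorem}

For the proof, we record two regularity properties.

\begin{lemma}\label{le:reg}
\emph{Under Assumption~\ref{as}, the following hold.\\
(i) Near any $\bar x\in(0,1)^n$, the first and second derivatives of $F_T$ are bounded uniformly in $1\le T\le\infty$.\\
(ii) For each $T$, the preimage in $[0,1]^n$ of a null set under $F_T$ is null.}
\end{lemma}
\begin{proof}
(i) On $(0,1)^n$, the vector $z=F_\infty(x)$ is the fixed vector of $A(x)$ with total $\one'x$. Thus
\[
z_i=(\one'x)\frac{\gamma_i/(1-x_i)}{\sum_j\gamma_j/(1-x_j)},
\]
which is smooth. Let $R(x)$ be the restriction of $A(x)$ to $H$. For finite $T$,
\[
F_T(x)=F_\infty(x)+R(x)^T\big(x-F_\infty(x)\big).
\]
Since $A(\bar x)$ is primitive, $R(\bar x)$ has spectral radius below one. In a suitable operator norm, $\|R(x)\|\le\beta$ near $\bar x$ for some $\beta\in(0,1)$. As $R$ is affine in $x$, the derivatives of $R(x)^T$ of order at most two are $O(T^2\beta^T)$.

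(ii) For finite $T$, we have the polynomial formula
\[
F_T(x)=x+\sum_{t=0}^{T-1}A(x)^t(C'-I)f(x).
\]
Its Jacobian at $x=\one$ is the invertible matrix $I+T(I-C')$. So the Jacobian determinant vanishes only on a null set. On $(0,1)^n$, the map $F_\infty$ has the smooth left inverse
\[
x_i=1-(n-\one'z)\frac{\gamma_i/z_i}{\sum_j\gamma_j/z_j},
\]
so its Jacobian is invertible there. In both cases the cube is covered, up to a null set, by countably many open sets on which $F_T$ is a diffeomorphism. This proves (ii).
\end{proof}

\begin{proof}
\emph{(Theorem~\ref{th:sharp})} (i) Write $x^*(m)=\xi(u)$. If $u<\frac12$, then $B_u(\xi(u))=2u<1$. Otherwise take $a=1-u_c$. Then $\xi(u)\ge\xi(a)$, and (\ref{eq:low}) gives $B_a(\xi(u))=1+m-m_c<1$. Hence $\Theta<1$ near $x^*(m)$, and Theorem~\ref{th:region} applies.

(ii) The initial conditions with total in $\mathcal N\cup\{0,m_c\}$ form a null set. Let $\mathcal E$ be the set of nonprincipal equilibria with total outside $\mathcal N$. By Theorem~\ref{th:conv} and Lemma~\ref{le:hess}(i), it suffices to show that the admissible trajectories with limit in $\mathcal E$ start in a null set.

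Fix $\bar x\in\mathcal E$. Let $J_T$ be the Jacobian of $F_T$ at $\bar x$; it maps $H$ into $H$. Put $x=\bar x+tv$ with $v\in H$ in (\ref{eq:D2}), divide by $t^2$, and let $t\to0$. Since $\Pi\nabla V(\bar x)=0$ and $Q$ is nondegenerate on $H$,
\[
Q(v)-Q(J_Tv)\ge2\kappa|\Pi\nabla^2V(\bar x)v|^2\ge2\kappa_1|v|^2
\]
for some $\kappa_1>0$ independent of $T$. By Lemma~\ref{le:reg}(i), the $J_T$ are uniformly bounded. Moreover, for $x,y$ within distance $\epsilon$ of $\bar x$,
\[
F_T(x)-F_T(y)=J_T(x-y)+O(\epsilon|x-y|)
\]
uniformly in $T$. So there is a closed ball $U\subset(0,1)^n$ centered at $\bar x$ such that
\begin{equation}\label{eq:cone}
Q\big(F_T(x)-F_T(y)\big)\le Q(x-y)-\kappa_1|x-y|^2
\end{equation}
for all $T$ and all $x,y\in U$ with $x-y\in H$.

Let $Z(U,s_0)$ be the closed set of points whose trajectory, started at issue $s_0$, stays in $U$ forever. By Lemma~\ref{le:hess}(ii), there is $v\in H$ with $Q(v)<0$. Suppose two points of $Z(U,s_0)$ differ by a nonzero multiple of $v$. By (\ref{eq:cone}), the value of $Q$ on the difference of their trajectories is negative and decreasing. The difference is therefore bounded away from zero, and (\ref{eq:cone}) forces this value to tend to $-\infty$. That is impossible in the bounded set $U$. Hence every line parallel to $v$ meets $Z(U,s_0)$ at most once, and $Z(U,s_0)$ is null by Fubini's theorem.

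The interiors of countably many such balls cover $\mathcal E$. If a trajectory converges to a point of $\mathcal E$, then $x(s_0)\in Z(U,s_0)$ for one of these balls and some $s_0$. By Lemma~\ref{le:reg}(ii), $x(0)$ belongs to a countable union of null sets.
\end{proof}

\textbf{Remark:} The constant $1$ in Theorem~\ref{th:region} cannot be increased on any network. Indeed, $B_{1-u_c}(x^*(m_c))=1$, and every neighborhood of $x^*(m_c)$ in the cube contains a set of positive measure with totals above $m_c$.

\section{The Case of Doubly Stochastic $C$}\label{sec:ds}
We return to the setting of \cite{XLB}. Let $\mathcal D_n$ be the set of irreducible doubly stochastic $n\times n$ matrices with zero diagonal. By Lemma~\ref{le:basic}, they all have the same equilibria, namely the points at which $f(x_1)=\dots=f(x_n)$.

\begin{theorem}\label{th:ds}
\emph{\textbf{(Exact condition for democracy)} Let $n\ge4$, and let $x(0)\in[0,1]^n$ have total $m$ and not be one of these equilibria. The following are equivalent.\\
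(a) $x_i(0)+x_j(0)\le1$ for all $i\ne j$.\\
(b) For every $C\in\mathcal D_n$ and every schedule, the trajectory of (\ref{eq:model}) is admissible and converges exponentially to $\frac mn\one$.\\
(c) For every $C\in\mathcal D_n$, the trajectory of the one-step model (\ref{eq:one}) is admissible.\\
The implication from (a) to (b) also holds for $n=3$.}
\end{theorem}
\begin{proof}
Assume (a), and let $a\le\frac12$ be the second largest entry of $x(0)$, counted with multiplicity. Since $\xi(a)=a\one$, the number $B_a(x(0))$ is the sum of the two largest entries. So $\Theta(x(0))\le1$. Summing (a) over all pairs gives $m\le\frac n2$, with equality only at the equilibrium $\frac12\one$. Theorems~\ref{th:eq} and~\ref{th:region} now give (b). Clearly (b) implies (c).

Assume (c). Each $x(s)$ is a polynomial in the entries of $C$. Every doubly stochastic matrix with zero diagonal is a limit of members of $\mathcal D_n$, as one sees by mixing it with $(\one\one'-I)/(n-1)$. Hence the one-step trajectory stays in $[0,1]^n$ for all such matrices, including reducible ones. Suppose that (a) fails, say $x_1(0)+x_2(0)>1$. We show that $x(0)$ is an equilibrium, which is a contradiction.

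\emph{Step 1: an isolated pair.} Let $i\ne j$ satisfy $\mu=x_i(0)+x_j(0)>1$. Take the permutation matrix that exchanges $i$ and $j$ and cyclically permutes the other $n-2\ge2$ individuals. Then $x_i+x_j$ is constant, and $x_i-x_j$ is multiplied by $2\mu-1>1$ at each issue. Hence $x_i(0)=x_j(0)$.

It follows that $x_1(0)=x_2(0)=v$ for some $v>\frac12$, and that every other entry equals $v$ or is at most $1-v$. Thus
\begin{equation}\label{eq:upper}
f(x_j(0))\le f(v)\quad\text{for all }j.
\end{equation}

\emph{Step 2: a weakly coupled pair.} Let $C_0$ be the above permutation matrix for the pair $\{1,2\}$, and let $y(s)$ be its trajectory from $x(0)$. Then $y_1(s)=y_2(s)=v$ for all $s$. Put $\beta=4v-1>1$ and $\pi_s=(\beta-1)\beta^{-s-1}$, so that $\sum_{s\ge0}\pi_s=1$. We claim that
\begin{equation}\label{eq:avg}
\sum_{s\ge0}\pi_sf(y_j(s))=f(v)\quad\text{for all }j.
\end{equation}
This is clear for $j=1,2$. Fix $j\ge3$, and let $j\to l$ be its edge in $C_0$. Replacing the edges $1\to2$ and $j\to l$ by $1\to l$ and $j\to2$ gives a permutation matrix $C_1$ with zero diagonal. Along the trajectory for $(1-\epsilon)C_0+\epsilon C_1$, define
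\begin{gather*}
\delta_s=x_1(s)-x_2(s),\qquad\beta_s=2\big(x_1(s)+x_2(s)\big)-1,\\
g_s=f(x_1(s))-f(x_j(s)).
\end{gather*}
Then $\delta_0=0$, $\beta_0=\beta$, $|\delta_s|\le1$, and $|g_s|\le\frac14$. From (\ref{eq:one}),
\[
\delta_{s+1}=\beta_s\delta_s+\epsilon g_s,\qquad\beta_{s+1}=\beta_s-2\epsilon g_s.
\]
Let $N=\lfloor\epsilon^{-1/2}\rfloor$. For small $\epsilon>0$, we have $\beta_s\ge(1+\beta)/2>1$ for all $s\le N$, and
\[
\sum_{s=0}^{N-1}\frac{g_s}{\beta_0\cdots\beta_s}=\frac{\delta_N}{\epsilon\,\beta_0\cdots\beta_{N-1}}.
\]
As $\epsilon\to0$, the right side tends to zero. By dominated convergence, the left side tends to $\sum_s\beta^{-s-1}\big(f(v)-f(y_j(s))\big)$. This proves (\ref{eq:avg}).

\emph{Step 3: averaging.} Let $\hat y=\sum_s\pi_sy(s)$. By (\ref{eq:one}) and (\ref{eq:avg}),
\begin{align*}
(\beta-1)(\hat y-x(0))&=\sum_s\pi_s\big(y(s+1)-y(s)\big)\\
&=f(v)(C_0'-I)\one=0.
\end{align*}
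So $\hat y=x(0)$. Since $f$ is concave, (\ref{eq:avg}) gives $f(v)\le f(\hat y_j)=f(x_j(0))$ for all $j$. Together with (\ref{eq:upper}), this shows that $x(0)$ is an equilibrium.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
Consider first the directed ring of five individuals used in \cite{XLB}, with $c_{i,i+1}=1$ for $i\le4$ and $c_{51}=1$. Here $m_c=2.5$. The initial condition $(0.6,0.4,0.4,0.3,0.3)'$ has total $2$, and by Theorem~\ref{th:ds} it converges exponentially to $0.4\cdot\one$ under every schedule. The initial condition $(0.9,0,0,0,0.3)'$ has the smaller total $1.2$. Yet it breaks down at once in the one-step model, since $x_1(1)=0.81+0.21=1.02$.

Now take an undirected wheel with one hub and four rim nodes, where everyone weights her neighbors equally. Then $\rho_j=\frac34$ for $j\ge2$, and
\[
M(u)=u+2-\sqrt{1+3(1-2u)^2}.
\]
The maximum is attained at $2u_c-1=1/\sqrt{33}$, and $m_c=\frac12(5-\sqrt{11/3})\approx1.54$. Thus a hub with centrality $0.25$, compared with $0.2$ in the ring, already lowers the critical total by more than a third.

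\section{Conclusions}\label{sec:end}
We have analyzed the Modified DeGroot-Friedkin model on the whole unit cube, for fixed strongly connected networks of at least three individuals and arbitrary schedules. Admissible trajectories always converge, and almost all of them converge to a principal equilibrium. The largest total that a network can sustain robustly is $m_c$, which equals $1$ for a star and $n/2$ for a doubly stochastic network.

Some questions remain. The condition $\Theta\le1$ is sufficient, but we have not determined the full basin of attraction on a given network. The exact condition of Theorem~\ref{th:ds} concerns all doubly stochastic networks at once, for $n\ge4$. It would be interesting to find its analogue for nonuniform centralities, and to describe the formal iteration after breakdown.

\end{document}
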